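# Learning to cut is as hard as agnostic learning: tight sample complexity bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned cut generator maps an integer program to a cutting plane, and is judged by the branch-and-cut tree size or by the gap closed. Khalife and Lodi stated the first sample complexity lower bound for this task, of order $d/\epsilon$, where $d$ is a VC-dimension of the concept class. We prove a lower bound of order $(d+\log(1/\delta))/\epsilon^2$ for both scores, with a dimension $d$ that is at least as large. It applies to classes of finite VC-dimension that are closed under coordinatewise affine maps. These hypotheses strengthen the earlier ones, and we show that some strengthening is necessary even for the bound $d/\epsilon$. For ReLU networks with $W$ parameters, depth $L$ and width $w$, on instances of magnitude at most $M$, we obtain $\Omega\big((WL\log w+W\log M+\log(1/\delta))/\epsilon^2\big)$. This matches the known upper bound up to a constant factor when the depth and the instance dimensions are polynomial in $w$. We also obtain a matching bound for cuts from the Simplex tableau.

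## 1 Introduction

Cut selection is one of the solver decisions that machine learning is increasingly asked to make. Training data are expensive, since each example requires solving an integer linear program (ILP) or several of its relaxations. It therefore matters how many instances a learner must see before its cuts are nearly as good as the best its concept class can produce.

For Chvátal–Gomory (CG) cuts, upper bounds on this *sample complexity* were proved in [BPSV21] for constant multipliers, in [CKFB24] for multipliers generated by a neural network, and in [CB25] for neural scoring policies. Khalife and Lodi [KL25] began the study of lower bounds. Their main theorem states that $\Omega(\mathrm{VCdim}(\mathcal F[n])/\epsilon)$ samples are needed, where $\mathcal F[n]$ is the concept class restricted to one row of the constraint matrix.

Two observations lead to our results.

1. The learner knows the score of every cut on every instance. Only the distribution is unknown. Shattering a set of instances therefore does not make learning hard, since one function of the class may be optimal on all of them. Indeed, the bound of [KL25] can fail under the hypotheses stated there (Proposition 3.3).

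   *Our contribution* is to construct pairs of distributions that require incompatible cuts and that no function of the class can tell apart. They act as label noise and give the agnostic rate $1/\epsilon^2$ (Theorem 3.2).

2. For neural networks, the stated lower bound misses the upper bound by a factor $1/\epsilon$. It also discards most of the first layer, and depends neither on the confidence nor on the magnitude of the data. It is conjectured in [KL25] that the gap closed admits a better upper bound than the tree size.

   *Our contribution* is to close these gaps for ReLU networks (Table 1). In the regime where the bounds match, the two normalized scores have the same sample complexity up to constants, so the conjectured improvement is not possible there.

**Table 1.** Bounds for ReLU networks and either score, with $n$ variables, $m$ constraints and constant $\delta$. The quantity $\overline W$ is $W$ minus the first-layer weights discarded in [KL25].

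| Pool | Lower bound in [KL25] | Lower bound here | Upper bound |
|---|---|---|---|
| all CG cuts | $\overline WL\log(\overline W/L)/\epsilon$ | $(WL\log w+W\log M)/\epsilon^2$ | $(WL\log(Lw+m)+W\log(M+n))/\epsilon^2$ |
| tableau cuts | $\overline WL\log(\overline W/L)/\epsilon$ | $WL\log w/\epsilon^2$ | $WL\log(Lwm)/\epsilon^2$ |

More broadly, our setting is related to classification with a known labeling [BB11] and with deterministic labels [BU14]. The idea that a fixed labeling can force the rate $1/\epsilon^2$ comes from those works. Here the labeling must be produced by the geometry of CG cuts. Within integer programming, recent work gives pseudo-dimension lower bounds for constant CG multipliers [Sha26], minimax bounds for constant Lagrangian multipliers [LNN26], and examples in which the two scores disagree sharply [CB26]. To our knowledge, [KL25] is the only earlier lower bound for learning instance-dependent cuts.

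Section 2 fixes the model, Section 3 states the results, and Section 4 discusses open problems. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Branch and cut and cutting planes

An instance $I=(A,b,c)$ has rational data and represents
$$\max\{c^{\mathsf T}x: Ax\le b,\ x\ge0,\ x\in\mathbb Z^n\},\qquad A\in\mathbb Q^{m\times n}.$$
We identify it with a vector in $\mathbb R^D$, $D=mn+m+n$, listing the rows of $A$ first. Its *magnitude* is $\sum_{i,j}|A_{ij}|+\sum_i|b_i|$. A vector $u\in[0,1]^m$ gives the CG cut $\lfloor u^{\mathsf T}A\rfloor x\le\lfloor u^{\mathsf T}b\rfloor$.

One cut is added at the root. The solver then branches on fractional variables, using any fixed deterministic rules for choosing nodes and variables. A node is closed when its LP is infeasible, returns an integral optimum, or cannot improve the incumbent.

Let $T$ be the number of nodes, and let the integer $B\ge2$ be a cap on the tree size. Let $z_{LP}$, $z_{\rm cut}$ and $z_{IP}$ be the optimal values of the relaxation, of the relaxation with the cut, and of the ILP. We write both scores as losses in $[0,1]$:
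$$\ell_{\rm tree}(I,u)=\frac{\min(T,B)-1}{B-1},\qquad \ell_{\rm gap}(I,u)=\frac{z_{\rm cut}-z_{IP}}{z_{LP}-z_{IP}}.$$
We set $\ell_{\rm gap}=0$ unless the gap is positive and finite. Throughout, $\ell$ is either loss. To measure accuracy in nodes, replace $\epsilon$ by $\epsilon/(B-1)$.

### 2.2 Learning theory

Let $\mathcal F$ be a class of maps $\mathbb R^D\to\mathbb R^m$. Fix a nondecreasing *squeezing function* $\sigma:\mathbb R\to[0,1]$ whose range contains $(0,1)$, such as the sigmoid or the clipped ReLU. It is applied coordinatewise. The risk of $f$ under a distribution $\mathcal D$ is
$$R_{\mathcal D}(f)=\mathbb E_{I\sim\mathcal D}\,\ell(I,\sigma(f(I))).$$

**Definition 2.1 (Sample complexity).** A learner is a possibly randomized map from samples of instances to $\mathcal F$. We denote by $N_{\mathcal F}(\epsilon,\delta,M)$ the least number of i.i.d. instances from which some learner returns $\hat f$ with
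$$R_{\mathcal D}(\hat f)\le\inf_{f\in\mathcal F}R_{\mathcal D}(f)+\epsilon$$
with probability at least $1-\delta$, for every $\mathcal D$ on instances of magnitude at most $M$.

**Definition 2.2 (Restrictions and VC-dimension).** $\mathcal F_i$ is the class of $i$-th output coordinates. $\mathcal F_i[k]$ is obtained from it by setting all but the first $k$ inputs to zero. The VC-dimension of a real-valued class is the largest size of a set of rational points shattered by the indicators $\mathbf 1[f\ge0]$.

We use three standard facts.

- **(F1)** [LLS01] For a $[0,1]$-valued class of pseudo-dimension $v$, a sample of size $O((v+\log(1/\delta))/\epsilon^2)$ brings all empirical means within $\epsilon$ of their expectations, with probability at least $1-\delta$.
- **(F2)** [Hau95] Under any probability measure, a class of sets of VC-dimension $v$ has a $\zeta$-net in $L^2$ whose size is bounded in terms of $v$ and $\zeta$ only.
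- **(F3)** (Bretagnolle–Huber; see [Tsy09]) For probability measures $P,P'$ and any event $E$, we have $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

## 3 Statement of results

We assume $n\ge5$, $m\ge4$ and $0<\epsilon,\delta\le1/50$. We write $[k]=\{1,\dots,k\}$ and $p=(m-3)n$. Implied constants are absolute unless stated otherwise.

### 3.1 Over the pool of all CG cuts

**Assumption 1.** $\mathcal F$ is nonempty and closed under coordinatewise affine maps. That is, if $f\in\mathcal F$, then $x\mapsto\Lambda'f(\Lambda x+\mu)+\mu'$ is in $\mathcal F$ for all vectors $\mu,\mu'$ and all diagonal, possibly singular, matrices $\Lambda,\Lambda'$.

**Assumption 2.** $\mathrm{VCdim}(\mathcal F_m)<\infty$.

**Definition 3.1.** A class is *piecewise affine* if there is an $H$ such that each member is affine on every cell determined by the signs (in $\{-,0,+\}$) of some $H$ affine functions. It is *$\nu$-tame*, for $\nu\ge1$, if $\mathbf 1[f_m\ge0]$ changes value at most $\nu$ times along any line, for every member $f$.

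Fully connected networks of a fixed architecture, with biases, satisfy Assumption 1. With ReLU activations they satisfy Assumption 2 [BHLM19] and are piecewise affine. With sigmoid, tanh or softplus activations they satisfy Assumption 2 and are $\nu$-tame for some $\nu$, by o-minimality [Wil96].

**Theorem 3.2.** Let $\mathcal F$ satisfy Assumptions 1 and 2. For both scores,
$$N_{\mathcal F}(\epsilon,\delta,M)=\Omega\!\left(\frac{\mathrm{VCdim}(\mathcal F_m[p])+\log(1/\delta)}{\epsilon^2}\right)$$
in each of the following cases:

- (a) $\mathcal F$ is piecewise affine and $M\ge8$;
- (b) $\mathcal F$ is $\nu$-tame and $M\ge13\nu/\epsilon$;
- (c) $M$ is large enough in terms of $\mathcal F$, $\sigma$ and $\epsilon$.

Moreover, $N_{\mathcal F}(\epsilon,\delta,M)\to\infty$ as $M\to\infty$. Without a bound on the magnitude, no finite sample suffices.

The restriction $\mathcal F_m[p]$ sees all but three rows of $A$, so its VC-dimension is at least that of $\mathcal F_m[n]$. The latter is the parameter of [KL25, Theorem 3.2], whose proof takes this dimension to be the same for all outputs, as it is for networks.

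The closure properties assumed in [KL25] are input translation and output scaling only. The next result shows that they are not enough, and that Assumption 2 cannot simply be dropped.

**Proposition 3.3.** For every $d\ge1$ there is a class $\mathcal F$, closed under input translation and coordinatewise output scaling, with the following properties. Each output has VC-dimension $d$ as a function of the first $n$ inputs, however the other inputs are fixed. Yet
$$N_{\mathcal F}(\epsilon,\delta,\infty)=O(\log(1/\delta)/\epsilon^2),$$
independently of $d$. Also, the class of all maps satisfies Assumption 1 and needs no samples.

Letting $d\to\infty$ with $\epsilon,\delta$ fixed contradicts a bound $\Omega(d/\epsilon)$. The argument in [KL25] invokes a supervised lower bound in which an adversary chooses the labels, and that freedom is absent here. For the networks that motivated it, Theorem 3.2 recovers and strengthens its conclusion.

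We next specialize to ReLU networks, where the dependence on $M$ can be determined.

**Theorem 3.4.** Let $\mathcal F$ be the class of fully connected ReLU networks with $L\ge5$ hidden layers of width $w\ge18$ and an affine output layer. Let $W$ be the total number of parameters. For both scores and $8\le M<\infty$,
$$N_{\mathcal F}(\epsilon,\delta,M)=\Omega\!\left(\frac{WL\log w+W\log M+\log(1/\delta)}{\epsilon^2}\right).$$
If $\sigma$ is the clipped ReLU and $L,m,n\le w^C$, this is tight up to a factor depending only on $C$.

We add three comments.

- The count $W$ includes the whole first layer, so no correction term is needed.
- For the class of all ReLU networks with at most $L$ hidden layers and at most $W$ nonzero parameters, the lower bound holds with $\log(W/L)$ in place of $\log w$. Here $L\ge5$ and $W/L$ must exceed an absolute constant.
- The bounds hold for every branching rule and every cap $B$. With accuracy measured in nodes, both sides gain a factor of order $B^2$.

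### 3.2 Over the pool of CG cuts from the tableau

Here $A$ and $b$ are integral. Each row of the optimal tableau gives a cut $\alpha^{\mathsf T}x\le\beta$, whose multipliers are the fractional parts of the corresponding row of the basis inverse. Integral rows give the trivial cut $0\le0$, which may be kept or discarded.

A scoring function $g(I,\alpha,\beta)$ selects the cut of highest value, with ties broken by the index of the basic variable. For a class $\mathcal G$ of scoring functions, define $N_{\mathcal G}(\epsilon,\delta)$ as before, with no bound on the magnitude.

**Theorem 3.5.** Let $\mathcal G$ be the class of real-valued fully connected ReLU networks with $L\ge5$ hidden layers of width $w\ge18$ and $W$ parameters. For both scores,
$$N_{\mathcal G}(\epsilon,\delta)=\Omega\!\left(\frac{WL\log w+\log(1/\delta)}{\epsilon^2}\right).$$
If $L,m\le w^C$, this is tight up to a factor depending only on $C$.

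## 4 Discussion and open problems

For ReLU networks in the polynomial regime, the sample complexity of learning one root cut is now known up to constants, for both pools and both scores. The two pools differ by the term $W\log M/\epsilon^2$.

Our hard instances are artificial. They use small rational constraint coefficients and large objective coefficients, neither of which the magnitude restricts. It is open whether the same bounds hold for a combinatorial family such as set cover. Weight sharing places graph neural networks outside Assumption 1, and we make no claim about them. Finally, we do not know whether the dependence of $M$ on $\nu/\epsilon$ in Theorem 3.2(b) can be removed for the tree size score.

## References

- [BB11] Shalev Ben-David and Shai Ben-David. Learning a classifier when the labeling is known. ALT, 2011.
- [BHLM19] P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.
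- [BPSV21] M.-F. Balcan, S. Prasad, T. Sandholm and E. Vitercik. Sample complexity of tree search configuration: cutting planes and beyond. NeurIPS, 2021.
- [BU14] S. Ben-David and R. Urner. The sample complexity of agnostic learning under deterministic labels. COLT, 2014.
- [CB25] H. Cheng and A. Basu. Generalization guarantees for learning branch-and-cut policies in integer programming. arXiv:2505.11636.
- [CB26] H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.
- [CKFB24] H. Cheng, S. Khalife, B. Fiedorowicz and A. Basu. Sample complexity of algorithm selection using neural networks and its applications to branch-and-cut. NeurIPS, 2024.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.
- [Jer74] R. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Math. Programming* 6, 1974.
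- [KL25] S. Khalife and A. Lodi. How hard is learning to cut? Trade-offs and sample complexity. arXiv:2506.00252; also ICLR, 2026. Our comparisons refer to the June 2025 preprint.
- [LLS01] Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62, 2001.
- [LNN26] T. Q. Le, A. T. Nguyen and V. A. Nguyen. Provably data-driven Lagrangian relaxation for mixed integer linear programming. arXiv:2605.19052.
- [Sha26] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
- [SYZ22] Z. Shen, H. Yang and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* 157, 2022.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
- [Wil96] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

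## A Proofs of main results

We write $\{x\}$ for the fractional part of $x$, and $\|x\|$ for its distance to the nearest integer. Set $\eta=\epsilon/2$.

A *conflict* for a class is a pair $(P^0,P^1)$ of finitely supported distributions such that
$$R_{P^0}(f)+R_{P^1}(f)\ge1-\epsilon\quad\text{for every } f \text{ in the class.}$$
It has *type $(K,\xi)$* if all its instances have $\xi$ as their first $p$ coordinates and, for $a\in\{0,1\}$ and $I$ in the support of $P^a$,
$$u_{m-1}=\tfrac23\ \text{ and }\ \|Ku_m-\tfrac a2\|\le\tfrac1{32}\quad\Longrightarrow\quad\ell(I,u)=0.\tag{1}$$
The class *shatters* conflicts $(P_i^0,P_i^1)_{i\in[k]}$ if, for each $\tau\in\{0,1\}^k$, some member has zero risk under every $P_i^{\tau_i}$.

Lemma A.1 turns shattered conflicts into a lower bound, and Lemma A.5 constructs conflicts of a given type.

**Proof of Theorem 3.2.** For (a) and (b), take $\rho$ from Lemma A.5 with $K=1/2$, and let $d=\mathrm{VCdim}(\mathcal F_m[p])$. By Assumption 1, we can translate and shrink a shattered set to rational points $\xi_1,\dots,\xi_d\in[0,\rho]^p$. We can also make the shattering functions ignore the other inputs. Choose a conflict of type $(1/2,\xi_i)$ for each $i$.

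Given $\tau$, choose $f$ with $f_m(\xi_i)\ge0$ exactly when $\tau_i=1$. Add a small positive constant to $f_m$ to make these signs strict. Then multiply $f_m$ by a large constant, so that $|\sigma(f_m(\xi_i))-\tau_i|\le1/16$ for all $i$. Replace $f_{m-1}$ by a constant in $\sigma^{-1}(2/3)$. These operations stay in $\mathcal F$. By (1), the conflicts are shattered, and Lemma A.1 applies. If $d=0$, use one conflict and constant functions.

For the remaining claims, fix any $k\ge1$. For $\tau\in\{0,1\}^k$ put
$$u(\tau)=\frac12+\frac12\sum_{r=1}^k\tau_r32^{-r}\in(0,1).$$
Summing the geometric tail gives
$$\big\|32^ru(\tau)-\tfrac{\tau_r}2\big\|\le\tfrac1{62}\qquad(r\in[k]).\tag{2}$$
Lemma A.5(c) provides conflicts of types $(32^r,0)$, $r\in[k]$. The class contains all constant maps, and by (1) and (2) these shatter the conflicts. Hence $N_{\mathcal F}=\Omega((k+\log(1/\delta))/\epsilon^2)$ once $M$ exceeds the magnitudes involved. Since $k$ is arbitrary, this proves (c) and the last assertion. ∎

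### A.1 From conflicts to sample complexity

**Lemma A.1 (Transfer).** If a class shatters $k\ge1$ conflicts, then learning over mixtures of their distributions requires $\Omega((k+\log(1/\delta))/\epsilon^2)$ samples.

*Proof.* We use Assouad's method (see [Tsy09]). Let $\gamma=24\epsilon<1/2$. For $\tau\in\{0,1\}^k$, let
$$\mathcal D_\tau=\frac1{2k}\sum_{i=1}^k\Big((1+\gamma)P_i^{\tau_i}+(1-\gamma)P_i^{1-\tau_i}\Big).$$
By shattering, the optimal risk is at most $(1-\gamma)/2$.

Given $f$, write $r_i^a=R_{P_i^a}(f)$, and let $\hat\tau_i$ minimize $r_i^a$ over $a$. Let $X$ be the fraction of indices with $\hat\tau_i\ne\tau_i$. At each such index, $r_i^{\tau_i}\ge(1-\epsilon)/2$. Therefore
$$R_{\mathcal D_\tau}(f)=\frac1{2k}\sum_i\big[(1-\gamma)(r_i^0+r_i^1)+2\gamma r_i^{\tau_i}\big]\ge(1-\epsilon)\frac{1-\gamma+\gamma X}2\ge\frac{1-\gamma}2+\frac{\gamma X-\epsilon}2 .$$
Excess risk at most $\epsilon$ thus forces $X\le1/8$. A successful learner has $\mathbb E X\le1/8+\delta<1/6$ under every $\mathcal D_\tau$.

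Suppose it uses $N$ samples. If $\tau,\tau'$ differ in $j$ places, data processing applied to the mixture index gives
$$\mathrm{KL}(\mathcal D_\tau^N\|\mathcal D_{\tau'}^N)\le\frac{Nj\gamma}k\ln\frac{1+\gamma}{1-\gamma}\le\frac{3Nj\gamma^2}k.$$
Apply (F3) to $\hat\tau_i$ for pairs differing only at $i$, and average over $i$ and $\tau$. This gives $\frac16\ge\frac14e^{-3N\gamma^2/k}$, so $N\ge k\ln(3/2)/(3\gamma^2)$.

The majority bit of $\hat\tau$ also distinguishes the all-zero vector from the all-one vector with error at most $\delta$. By (F3), $2\delta\ge\frac12e^{-3N\gamma^2}$, so $N\ge\ln(1/(4\delta))/(3\gamma^2)$. Averaging the two bounds proves the lemma. ∎

### A.2 The hard instances

The following observation is in the spirit of [Jer74].

**Lemma A.2.** Suppose the relaxation with the cut contains $B$ points of value greater than $z_{IP}$. Suppose they are integral except in one common coordinate, where their integer parts are distinct. Then $\ell_{\rm tree}=1$.

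*Proof.* No closed node contains any of these points. In a finished tree, each must therefore be removed by some branching. That branching is on the exceptional coordinate and removes at most one of the points. Hence the tree has at least $B$ nodes. ∎

Our instances have rational parameters $K\ge1/2$ and $\varphi\ge0$, positive integer parameters $t$ and $\lambda$, and a bit $y$. Fix positive rationals $\theta,\kappa$ with
$$\theta(\varphi+2)\le\tfrac1{32},\qquad \kappa\le\frac\eta{2(B+1)}.$$
Define the affine forms
$$S_1=2-x_3-x_4,\qquad S_2=\frac{x_3-1}2-x_1+x_2+\varphi S_1,\qquad S_3=tx_3-x_5.$$
The last three constraints say $S_3\ge0$, $S_2\ge0$ and $S_1\ge0$, scaled as follows:
$$\begin{aligned}
\text{row }m-2:&\quad -\theta x_3+\tfrac\theta t x_5\le0,\\
\text{row }m-1:&\quad \tfrac32\big(x_1-x_2+(\varphi-\tfrac12)x_3+\varphi x_4\big)\le\tfrac32\big(2\varphi-\tfrac12\big),\\
\text{row }m:&\quad Kx_3+Kx_4\le2K.
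\end{aligned}$$
Up to an additive constant, which affects neither loss, the objective is
$$\Phi(x)=(y-\tfrac12)(x_3-1)-(K+1)S_1-2S_2-3\lambda S_3-\kappa x_2-\sum_{i>5}x_i .$$
The forms $S_1,S_2,S_3$ vanish at the points
$$\bar x=(0,0,1,1,t,0,\dots,0),\qquad q^k=(k+y-\tfrac12,\ k,\ 2y,\ 2-2y,\ 2ty,\ 0,\dots,0)\quad(2\le k\le B+1).$$

The first $m-3$ constraints are $\xi x\le(\theta/m)\mathbf 1$, where $\xi$ is a nonnegative rational $(m-3)\times n$ matrix. Storing the points to be shattered in harmless rows is an idea of [KL25]. We require that the entries of $\xi$ sum to at most $\theta$, and that $\bar x$ and all $q^k$ satisfy these rows. For any finite set of values of the other parameters, both requirements hold for all $\xi\in[0,\rho]^p$ if $\rho>0$ is small enough. The magnitude of the instance is then at most
$$4K+6\varphi+5.\tag{3}$$

**Lemma A.3.** For $u\in[0,1]^m$, let $\Delta=\|Ku_m+\varphi-\frac18-\frac y2\|$.

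1. If $u_{m-1}=2/3$ and $\Delta\le3/32$, then $\ell(I,u)=0$.
2. If $\Delta>5/32$, then $\ell(I,u)\ge1-\eta$, whatever the other multipliers are.

*Proof.* We measure objective values by $\Phi$. On the relaxation $0\le x_3\le2$, so $z_{LP}\le1/2$. Also $\Phi(q^k)=1/2-\kappa k\ge(1-\eta)/2>0$.

Consider a feasible integer point. If $S_1\ge1$, then $\Phi<0$. If $S_1=0$ and $x_3\ne1$, then $S_2\in\frac12+\mathbb Z$, so $S_2\ge1/2$ and $\Phi<0$. If $x_3=1$, then $\Phi\le0$. Thus $z_{IP}=\Phi(\bar x)=0$.

Put $g=A^{\mathsf T}u$, $h=u^{\mathsf T}b$, $j=\frac32u_{m-1}\in[0,\frac32]$ and $s=Ku_m+\varphi$. Then
$$g_1=j+e_1,\qquad g_2=-j+e_2,\qquad g_3=Ku_m+j(\varphi-\tfrac12)+e_3,$$
$$g_4=Ku_m+j\varphi+e_4,\qquad h=2Ku_m+j(2\varphi-\tfrac12)+e_0,$$
where $e_0,e_1,e_2,e_4\in[0,\theta]$ and $|e_3|\le\theta\le1/64$. For $i\ge5$ we have $0\le g_i\le2\theta$, so $\lfloor g_i\rfloor=0$.

*Part 1.* Here $j=1$, and $s=k+y/2+r$ for an integer $k$ and some $r\in[1/32,7/32]$. Rounding down gives the cut
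$$x_1-x_2+(k+y-1)x_3+kx_4\le2k+y-1.$$
Substituting $x_1-x_2=(x_3-1)/2+\varphi S_1-S_2$ turns it into
$$(y-\tfrac12)(x_3-1)\le S_2+(k-\varphi)S_1.$$
Since $k-\varphi\le s-\varphi\le K$, every point of the relaxation that satisfies the cut has
$$\Phi\le-S_1-S_2-3\lambda S_3-\kappa x_2-\sum_{i>5}x_i\le0.$$
If $\Phi=0$, all the terms in the middle vanish. The definition of $\Phi$ then gives $x_3=1$, and hence $x=\bar x$. The root LP has a unique optimum, which is integral, so both losses are zero.

*Part 2.* Write the cut as $\alpha^{\mathsf T}x\le\beta$, and suppose that some $q=q^k$ violates it. Then
$$\beta<\alpha^{\mathsf T}q\le g^{\mathsf T}q\le h<\beta+1.$$
The only nonintegral coordinate of $q$ is $q_1\in\frac12+\mathbb Z$. It follows that $\alpha_1$ is odd, that $\alpha^{\mathsf T}q=\beta+1/2$, and that
$$\sum_i\{g_i\}q_i<\tfrac12.\tag{4}$$
Since $0\le g_1<2$, we have $\alpha_1=1$. Since $q_1,q_2\ge1$ and $g_1+g_2\ge0$, inequality (4) gives $\alpha_1+\alpha_2>-1/2$, so $\alpha_2\ge-1$. Thus $g_1\ge1$ and $g_2\ge-1$, which imply $|j-1|\le\theta$.

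Now $q_{4-y}=2$, so (4) gives $\{g_{4-y}\}<1/4$. Moreover,
$$|g_{4-y}-(s-y/2)|\le\theta(\varphi+2)\le\tfrac1{32}.$$
Hence $\Delta\le1/8+1/32$, a contradiction.

All the points $q^k$ therefore survive the cut. This gives $\ell_{\rm gap}\ge1-\eta$, and Lemma A.2 gives $\ell_{\rm tree}=1$. ∎

### A.3 Hiding the correct cut

The first mechanism rests on the fact that piecewise affine functions cannot multiply two inputs.

**Lemma A.4.** Let $I(t,\lambda,y)$, for $t,\lambda\in[Q]$ and $y\in\{0,1\}$, be instances whose constraints depend only on $t$. Suppose their objectives are
$$c=c^0+yc^1+3\lambda(c^2-tc^1)$$
for fixed vectors $c^0,c^1,c^2$. Then any affine function on $\mathbb R^D$ has different signs at $I(t,\lambda,0)$ and $I(t,\lambda,1)$ for at most $2Q$ pairs $(t,\lambda)$.

*Proof.* On these instances the function has the form $\psi(t)+y\alpha+3\lambda(\beta-t\alpha)$. If $\alpha=0$, the signs never differ. Otherwise rescale so that $\alpha=1$. Different signs then require $\psi(t)+3\lambda(\beta-t)\in[-1,0]$.

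If this holds for two values of $\lambda$, then $|\beta-t|\le1/3$, which is possible for at most one integer $t$. That value of $t$ contributes at most $Q$ pairs, and every other value contributes at most one. ∎

**Lemma A.5 (Conflicts).** Let $K\ge1/2$ be rational. In each case below there is $\rho>0$ such that a conflict of type $(K,\xi)$ exists for every rational $\xi\in[0,\rho]^p$.

- (a) The class is piecewise affine. The magnitude is then at most $4K+6$.
- (b) The class satisfies Assumption 1 and is $\nu$-tame, and $K=1/2$. The magnitude is then at most $13\nu/\epsilon$.
- (c) The class satisfies Assumptions 1 and 2. The magnitude is then bounded in terms of $\mathcal F$, $\sigma$, $K$ and $\epsilon$.

*Proof.* Say that an instance of Section A.2 has *label* $a\in\{0,1\}$ if
$$\big\|\varphi-\tfrac18-\tfrac{y-a}2\big\|\le\tfrac1{16}.$$
For such an instance, $\Delta$ is within $1/16$ of $\|Ku_m-a/2\|$. Lemma A.3 therefore gives (1). It also gives $\ell(I,u)\ge1-\eta$ whenever $\|Ku_m-a/2\|\ge1/4$.

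Let $V=\{z\in\mathbb R:\|K\sigma(z)\|<1/4\}$ and $E_f=f_m^{-1}(V)$. As $\sigma$ is monotone, $V$ is a finite union of intervals. Since $\|z\|+\|z-1/2\|=1/2$, the function $f$ has loss at least $1-\eta$ on label-0 instances outside $E_f$, and on label-1 instances inside $E_f$.

It suffices to find distributions $P^a$ on label-$a$ instances with
$$P^0(E_f)-P^1(E_f)\le\eta\qquad\text{for all }f\in\mathcal F.\tag{5}$$
Indeed, this gives
$$R_{P^0}(f)+R_{P^1}(f)\ge(1-\eta)\big(1-P^0(E_f)+P^1(E_f)\big)\ge(1-\eta)^2\ge1-\epsilon.\tag{6}$$
In each case we choose finitely many tuples $(\varphi,t,\lambda,y)$, independently of $\theta$ and $\xi$. We then choose a common $\theta$, and finally $\rho$.

*Case (a).* Membership in $E_f$ is determined by the signs of $H'$ affine functions, where the number $H'$ does not depend on $f$. These are the functions defining the cells of $f$, together with the differences between each affine piece of $f_m$ and each finite endpoint of $V$.

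Take an integer $Q\ge2H'/\eta$. Under $P^a$, set $\varphi=1/8$ and $y=a$, and draw $(t,\lambda)$ uniformly from $[Q]^2$. Lemma A.4 applies, with $c^1$ and $c^2$ the third and fifth unit vectors. Membership in $E_f$ thus depends on $y$ for at most $2H'Q$ of the $Q^2$ pairs. This proves (5), and (3) bounds the magnitude.

*Case (b).* A monotone $\sigma$ with the stated range is continuous. For $K=1/2$ we therefore have $E_f=\{f_m<z_0\}$, where $z_0=\min\{z:\sigma(z)\ge1/2\}$.

Take $Q=\lceil\nu/\eta\rceil$. Under $P^a$, set $t=\lambda=1$, $y=0$ and $\varphi=1/8+i+a/2$, with $i$ uniform in $\{0,\dots,Q-1\}$. The instance is an affine function of $\varphi$, so the $Q$ pairs span disjoint segments of one line. By tameness applied to $f_m-z_0$, the set $E_f$ separates at most $\nu$ of these pairs. This proves (5). By (3), the magnitude is at most $6Q+5\le13\nu/\epsilon$.

*Case (c).* Again set $t=\lambda=1$ and $y=0$. The instance with $\varphi=1/8+z$ equals $I_0+zv$, where the rational vector $v$ does not depend on $\theta$ or $\xi$.

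For an integer $R$, let $\omega=\sum_{r=1}^R\omega_r16^{-r}$ have independent uniform digits $\omega_r\in\{0,\dots,15\}$. On its finite range, consider the family of sets
$$\mathcal E=\big\{\{\omega:g_m(\omega v)\in V\}:g\in\mathcal F\big\}.$$
By Assumption 1, its members are obtained by one fixed Boolean operation from boundedly many sets of the form $\{\omega:g'_m(\omega v)\ge0\}$, $g'\in\mathcal F$. Assumption 2 and Sauer's lemma bound the VC-dimension of $\mathcal E$ independently of $R$. Let $\zeta=\eta/32$. By (F2), $\mathcal E$ has a $\zeta$-net in $L^2$ of size at most some $J$ that is independent of $R$.

The functions $\chi_r=\mathbf 1[\omega_r=0]-\mathbf 1[\omega_r=8]$ are orthogonal and have norm at most 1. By Bessel's inequality, each net element has inner product exceeding $\zeta$ in absolute value with at most $\zeta^{-2}$ of them. Take $R>J\zeta^{-2}$. Then some index $r$ satisfies
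$$|\langle\mathbf 1_E,\chi_r\rangle|\le2\zeta\qquad\text{for all }E\in\mathcal E.$$

Let $P^a$ be the law of $I_0+16^{r-1}\omega v$ conditioned on $\omega_r=8a$. These instances have label $a$, because $\{16^{r-1}\omega\}\in[a/2,\,a/2+1/16)$. For $f\in\mathcal F$, the map $x\mapsto f(I_0+16^{r-1}x)$ lies in $\mathcal F$ and defines a set $E\in\mathcal E$. Hence
$$P^0(E_f)-P^1(E_f)=16\langle\mathbf 1_E,\chi_r\rangle\le32\zeta=\eta.$$
Finally, $\varphi\le16^R$, so (3) bounds the magnitude. ∎

### A.4 The need for stronger hypotheses

**Proof of Proposition 3.3.** Let $X=\{(i,0,\dots,0):i\in[d]\}$. Let $\mathcal F$ consist of all maps $\mathbb R^D\to\mathbb R^m$ that vanish outside some translate of $X$. The closure properties are immediate. Every output shatters each translate of $X$ and is negative at no more than $d$ points, which gives the stated VC-dimension.

An instance has finitely many CG cuts with $u\in[0,1]^m$, so some output minimizes its loss. Let $f_\mu$ take such an optimal value at every instance in $X+\mu$, and vanish elsewhere. Every member of $\mathcal F$ has loss at least that of some $f_\mu$ on all instances. It therefore suffices to learn over the maps $f_\mu$.

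The loss of $f_\mu$ at a fixed $I$ depends only on whether $I\in X+\mu$. The pseudo-dimension of these losses is thus at most the VC-dimension of the translates of $X$. That dimension is at most 2: given three points of one translate, any translate containing the outer two contains the middle one. By (F1), empirical risk minimization over the $f_\mu$ gives the claimed bound.

The class of all maps contains a function that is optimal on every instance, and a learner can return it without samples. ∎

### A.5 ReLU networks

The next lemma is a version of the memorization and bit-extraction constructions in [BHLM19, SYZ22]. We include a proof because we need to count the first layer and to allow as few as five inputs.

**Lemma A.6.** Let $k\ge2$ and $q\ge1$ be integers, and put $J=\max\{qk^2,(p-3)k\}$ and $\beta=\lfloor\log_2k\rfloor$. ReLU networks with $p$ inputs, $4q$ hidden layers and width $4k+8$ can

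1. take arbitrary real values on some fixed set of $J$ points of $\mathbb Z_{\ge0}^p$;
2. take arbitrary values in $\{0,1\}$ on some fixed set of $Jq\beta$ points of $\mathbb Z_{\ge0}^p$.

*Proof.* One unit copies a nonnegative number to the next layer, and two units compute an absolute value. Every function of $i\in[k]$ is a linear combination of the $k$ functions $\mathrm{ReLU}(i-r)$, $0\le r<k$, since they form a triangular system.

*Part 1.* After an affine change of the output, the target values lie in $[0,1]$. First use the points $(a,i,j)\in[q]\times[k]^2$, with targets $v_{aij}$. We stack $q$ blocks of two layers. The first layer of block $a'$ computes the $2k$ basis functions of $i$ and $j$, and $|a-a'|$. Its second layer computes
$$\mathrm{ReLU}\big(v_{a'ir}-\mathbf 1[j\ne r]-|a-a'|\big),\qquad r\in[k].$$
These units sum to $v_{aij}$ if $a=a'$, and to zero otherwise. Carrying a running sum and up to five inputs, we need width at most $2k+8$.

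Alternatively, encode $i\in[p-3]$ by a unit vector and use one more input $j\in[k]$. The values $v_{ir}$, $r\in[k]$, are now linear in the input. The first layer computes them in place of the basis functions of $i$, and one block suffices. Both constructions use at most $2q$ layers and leave two inputs free.

*Part 2.* Use Part 1 to assign to each of the $J$ points a number $v\in[0,1)$ with $q\beta$ prescribed binary digits. The two free inputs $(a,e)\in[q]\times[\beta]$ request digit number $(a-1)\beta+e$. We append $q$ more blocks.

Put $\zeta=2^{-q\beta}$. When $v$ and $z$ are multiples of $\zeta$,
$$\mathbf 1[v\ge z]=\big(\mathrm{ReLU}(v-z+\zeta)-\mathrm{ReLU}(v-z)\big)/\zeta .$$
The first layer of block $a'$ computes these indicators for $z=r2^{-\beta}$, $0<r<2^\beta$. It also computes $|a-a'|$ and all $|e-e'|$, $e'\in[\beta]$. The leading digits $b_1,\dots,b_\beta$ of $v$, and the remainder $\{2^\beta v\}$, are linear in $v$ and the indicators.

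The second layer replaces $v$ by this remainder and adds
$$\sum_{e'\in[\beta]}\mathrm{ReLU}\big(b_{e'}-|e-e'|-|a-a'|\big)$$
to a running sum. The final sum is the requested digit. The width is at most $2k+2\beta+6\le4k+8$. ∎

**Proof of Theorem 3.4.** The class is piecewise affine: take the preactivation of each unit under each possible activation pattern of the earlier units.

Apply Lemma A.6 with $k=\lfloor(w-10)/4\rfloor$ and $q=\lfloor(L-1)/4\rfloor$, and let unused layers copy the result. Since $p-3=\Omega(D)$ and $W=O(Dw+Lw^2)$, we have $J=\Omega(W)$. Part 2 gives $\mathrm{VCdim}(\mathcal F_m[p])=\Omega(WL\log w)$. Theorem 3.2(a) then yields the first and third terms of the lower bound.

If $M<134$, the first term absorbs $W\log M$. Otherwise, let $R=\Omega(\log M)$ be the largest integer with $4\cdot32^R+6\le M$. Shrink the $J$ points of Part 1 to rational points $\xi_i$, small enough that Lemma A.5(a) provides a conflict of type $(32^r,\xi_i)$ for every $i\in[J]$ and $r\in[R]$.

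Given bits $\tau_{ir}$, Part 1 provides a network that reads only $\xi$ and satisfies
$$\sigma(f_m(\xi_i))=u(\tau_{i1},\dots,\tau_{iR})\quad(i\in[J]),\qquad\sigma(f_{m-1})\equiv\tfrac23 .$$
By (1) and (2), all $JR=\Omega(W\log M)$ conflicts are shattered. Lemma A.1 gives the second term.

For the upper bound, the CG cut of an instance is constant on the cells of an arrangement of $O(M+n)$ hyperplanes in $[0,1]^m$ [BPSV21, Lemma 3.2]. Both losses are therefore constant on these cells. For any such loss and the clipped ReLU squeezing function, [CKFB24, Theorem 2.6] bounds the pseudo-dimension by
$$O\big(WL\log(Lw+m)+W\log(M+n)\big).$$
Their output layer has no bias, but one additional constant unit simulates it. Fact (F1) now gives a matching bound when $L,m,n\le w^C$. ∎

We also justify the second comment after Theorem 3.4. Networks with at most $W$ nonzero parameters form a piecewise affine class, which is all that Lemma A.5(a) requires. The five-input construction in Lemma A.6 has $O(Lk^2)$ nonzero parameters and stores $qk^2$ real values. Take $k=\Theta(\sqrt{W/L})$. After affine rescaling of inputs and outputs, its networks shatter $\Omega(WL\log(W/L))$ and $\Omega(W\log M)$ conflicts, exactly as above.

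### A.6 Tableau cuts

**Proof of Theorem 3.5.** Let $t,\lambda$ be positive integers and let $y\in\{0,1\}$. The last three constraints have slacks
$$T_1=1-2x_1+2x_3+x_4,\qquad T_2=1-2x_2+2x_3+x_4,\qquad T_3=2t(x_1-x_2+1)-x_5.$$
The other constraints are $\xi x\le\Gamma\mathbf 1$, where $\xi$ has nonnegative even integer entries. The integer $\Gamma$ is large enough that these rows are strict at all the finitely many points used below.

Put $i=2-y$ and fix a rational $\kappa\in(0,\eta/B]$. Up to a constant, the objective is
$$\Psi=-x_4-T_i-3\lambda T_3-\kappa(T_1+T_2+x_3)-\sum_{j>5}x_j .$$

*The pool.* The unique LP optimum is $(\frac12,\frac12,0,0,2t,0,\dots,0)$. It has value $0$ and is nondegenerate. The tableau rows of $x_1$, $x_2$ and $x_5$ are
$$x_j-x_3-\tfrac12x_4+\tfrac12T_j=\tfrac12\quad(j=1,2),\qquad x_5+tT_1-tT_2+T_3=2t.$$
The remaining rows are integral because $\xi$ is even. For all parameter values, the only nontrivial cuts are therefore
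$$C_j:\quad x_j-x_3-x_4\le0,\qquad\text{equivalently}\qquad x_4+T_j\ge1\qquad(j=1,2).$$

*The losses.* After adding $C_i$ we have $\Psi\le-1$, with equality only at the integer point $(1,1,0,1,2t,0,\dots,0)$. Hence $z_{IP}=-1$, and $C_i$ has loss zero.

For $0\le k<B$, consider the point with
$$x_i=k+\tfrac12,\qquad x_{3-i}=x_3=k,\qquad x_5=2t(x_1-x_2+1)\in\{t,3t\},$$
and all other coordinates zero. It is feasible, satisfies $C_{3-i}$, and has value $-\kappa(k+1)\ge-\eta$. Every choice other than $C_i$ thus has $\ell_{\rm gap}\ge1-\eta$ and, by Lemma A.2, $\ell_{\rm tree}=1$.

*Conflicts.* The basis and the cuts are the same throughout the family. The choice made by $g\in\mathcal G$ is thus determined by the signs of $H'$ affine functions of $I$, with $H'$ independent of $g$. These functions define the cells of the three maps $g(\cdot,\alpha,\beta)$ for $C_1$, $C_2$ and the trivial cut, and compare their affine pieces.

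The objective has the form required by Lemma A.4, with $c^1=(2,-2,0,\dots,0)$ and $c^2$ the fifth unit vector. Take $Q\ge2H'/\eta$, and let $P^y$ be the law of the instance with $(t,\lambda)$ uniform in $[Q]^2$. The probabilities that $g$ selects $C_2$ under $P^0$ and under $P^1$ differ by at most $\eta$. The computation (6) shows that $(P^0,P^1)$ is a conflict, for every $\xi$.

*Shattering.* Choose the parameters of Lemma A.6 as in the proof of Theorem 3.4, and double the points of Part 2. This gives $\Omega(WL\log w)$ even matrices $\xi$ on which a network $h$ takes any prescribed values in $\{0,1\}$. Two units per layer and one layer remain free. We use them to carry the cut coefficients $\alpha_1,\alpha_2\in\{0,1\}$ and to compute
$$g(I,\alpha,\beta)=\alpha_2+2\,\mathrm{ReLU}\big(\alpha_1+h(\xi)-1\big).$$
This scoring function gives $2h(\xi)$ to $C_1$, $1$ to $C_2$, and $0$ to the trivial cut. It selects $C_{2-h(\xi)}$, which has loss zero when $y=h(\xi)$. The conflicts are therefore shattered, and Lemma A.1 gives the lower bound.

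Finally, apply the bound of [CB25] for ReLU scoring policies to one decision among at most $m$ actions. It gives pseudo-dimension $O(WL(\log m+\log(Lw)))$ for any bounded loss of the selected action. With (F1), this matches the lower bound when $L,m\le w^C$. ∎
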